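# The Mean of Linear TD(λ) Can Outpace Monte Carlo by a Sharp Power of the Dimension

Claude

*Autonomous unpublished manuscript*

Keywords: reinforcement learning, temporal differences, rate of convergence

## Abstract

Temporal difference learning, TD(λ), trains predictions partly on later predictions. At λ = 1 it uses only observed outcomes and is a Monte Carlo method. Lowering λ is usually thought to reduce noise at the cost of forgetting the initial error more slowly.

Dayan and Sejnowski (1994) tied the rate of convergence of linear TD(λ) to the eigenvalues of its update matrix. This paper determines, up to constants, how much lowering λ can *increase* that rate. Consider absorbing chains with $N$ non-terminal states, linearly independent features and effective discount at most $\gamma\in(0,1]$, and fix $\lambda\in[0,1)$. Compare the times that the two methods need to shrink the mean weight error by a factor $e^{L}$, $L\ge1$, from the worst starting point. The largest possible speed-up over Monte Carlo has order

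$$\min\{N,L\}^{\kappa},\qquad \kappa=\frac2\pi\arcsin\frac{\gamma(1-\lambda)}{1-\lambda\gamma^2}.$$

The upper bound has an absolute constant. A cycle with specially designed features attains it up to a factor depending on λ and γ. For $\gamma<1$ and learning rate $1/n$, the same example satisfies the eigenvalue condition for $1/\sqrt n$ convergence with a fixed margin, yet its limiting variance is exponential in $N$.

## 1 Introduction

The error of TD(λ) (Sutton, 1988) has two sources: the initial weights and the randomness of the observed sequences. Sutton (1988) and Dayan (1992) showed that the first dies away, by proving that all eigenvalues of the mean update matrix have positive real parts. Dayan and Sejnowski (1994), in their study of convergence with probability one, pointed out that the least of these real parts, $\rho_\lambda$, also decides whether learning rates of order $1/n$ give errors of order $1/\sqrt n$. They suggested that a smaller λ should lower the variance, but can slow convergence by increasing the bias.

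Later guarantees point the same way. The bias term in the bounds of Kearns and Singh (2000) for look-up tables decays fastest at λ = 1. For linear representations with discount γ, the contraction estimate of Tsitsiklis and Van Roy (1997) gives

$$\rho_\lambda\ \ge\ \frac{1-\gamma}{1-\lambda\gamma}\,\rho_1 ,$$

and the right hand side is the rate used in finite-time analyses such as that of Bhandari, Russo and Singal (2018). Dalal *et al* (2018) and Chen *et al* (2020) work with $\rho_\lambda$ itself, but their results do not say how far it can exceed $\rho_1$. The advantages of TD over Monte Carlo quantified by Cheikhi and Russo (2023) concern a different quantity, the statistical error of batch estimates.

There is reason to think that TD could be faster. The Monte Carlo matrix is symmetric, while the TD matrix in general is not. For Gaussian diffusions, adding an antisymmetric part to a symmetric drift matrix can lift the rate from the least eigenvalue to the average one (Hwang, Hwang-Ma & Sheu, 1993; Lelièvre, Nier & Pavliotis, 2013). Those results choose the antisymmetric part freely. In TD it must come from a Markov chain, and the discount limits its size.

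This paper finds the order of the acceleration that remains possible. For linearly independent features and fixed $\lambda<1$ and $\gamma>0$, the largest value of $\rho_\lambda/\rho_1$ grows as $N^\kappa$. For example, $\kappa=1/3$ for TD(0) with $\gamma=1/2$, and $\kappa\approx0.63$ for $\lambda=0.9$ and $\gamma=0.99$. I know of no earlier example in which the ratio is unbounded, nor of an earlier bound sublinear in $N$.

The tools are classical. The use of Phragmén–Lindelöf arguments for operators whose numerical range lies in a sector, with fractional integration as the borderline case, comes from the theory of non-selfadjoint operators (Gohberg & Krein, 1969; 1970). The work here is to obtain quantitative bounds in finite dimension, and to realise a discrete fractional derivative exactly inside a TD update matrix.

## 2 TD(λ) and its Update Matrix

The setting is that of Dayan and Sejnowski, without their projection step. An absorbing chain has $N$ non-terminal states, all accessible, and terminal returns of finite variance. We write:

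| | |
|---|---|
| $Q$ | transition matrix among the non-terminal states |
| $\mu$ | distribution of the first state |
| $D$ | diagonal matrix of expected visit counts $d^T=\mu^T(I-Q)^{-1}$ |
| $X$ | matrix whose columns are the feature vectors $x_i$ |
| $w^*$ | weights that give the correct predictions |

The $x_i$ are linearly independent. The weights change only within their span, so we take $X$ to be square and invertible. Norms are Euclidean norms and the corresponding operator norms.

After a sequence $i_1,\dots,i_\ell$, the weights are changed by

$$w_{n+1}=w_n+\alpha_{n+1}\sum_{t=1}^{\ell}(V_{t+1}-V_t)\sum_{k=1}^t\lambda^{t-k}x_{i_k},$$

where $V_t=w_n\cdot x_{i_t}$ for $t\le\ell$, $V_{\ell+1}$ is the return, and the learning rates $\alpha_n>0$ are deterministic. The error $y_n=w_n-w^*$ obeys

$$y_{n+1}=y_n-\alpha_{n+1}(\hat A_{n+1}y_n-\nu_{n+1}).\tag{1}$$

The pairs $(\hat A_n,\nu_n)$ are independent, identically distributed and square integrable. Sutton (1988) and Dayan (1992) showed that $\mathcal E[\nu_n]=0$, that $\hat A_n$ has mean

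$$A_\lambda=XD\,f(Q)\,X^T,\qquad f(z)=\frac{1-z}{1-\lambda z},\tag{2}$$

and that the least real part $\rho_\lambda$ of its eigenvalues is positive. The Monte Carlo matrix is $A_1=XDX^T$.

We say that the chain has *effective discount at most* γ if

$$\|D^{1/2}QD^{-1/2}\|\le\gamma .\tag{3}$$

Every absorbing chain satisfies this with $\gamma=1$, since for any real vector φ,

$$\sum_i d_i[Q\phi]_i^2\le\sum_j[d^TQ]_j\phi_j^2\le\sum_jd_j\phi_j^2 .$$

In the usual discounted problem, $Q=\gamma P$ with $P$ stochastic and μ stationary for $P$. Each inequality then gains a factor γ, so (3) holds with γ the discount factor.

On the time scale $t_n=\sum_{k\le n}\alpha_k$, the differential equation for the mean error is $\dot y=-A_\lambda y$. The time it takes to shrink every initial error by $e^L$ is

$$\tau_\lambda(L)=\min\{t\ge0:\ \|e^{-tA_\lambda}\|\le e^{-L}\}.$$

Thus $\tau_1(L)=L/\rho_1$ and $\tau_\lambda(L)\ge L/\rho_\lambda$. Section 3 shows that $\tau_\lambda$ also describes the discrete updates to within a factor of two.

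Fix $0\le\lambda<1$ and $0<\gamma\le1$, and define

$$\theta=\arcsin\frac{\gamma(1-\lambda)}{1-\lambda\gamma^2},\qquad\kappa=\frac{2\theta}{\pi}\in(0,1].$$

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on λ and γ. The meaning of "large $N$" also depends only on these.

> **Theorem U** For every chain satisfying (3), all linearly independent features and every $L\ge1$,
> $$\tau_\lambda(L)\ge\frac{L^{1-\kappa}}{5\rho_1}\qquad\text{and}\qquad\rho_\lambda\le40N^\kappa\rho_1 .$$
> Consequently $\tau_1(L)/\tau_\lambda(L)\le40\min\{N,L\}^\kappa$.

> **Theorem E** For every large $N$ there are a chain satisfying (3) and linearly independent features for which $\rho_\lambda=1$, $\rho_1\le CN^{-\kappa}$, and
> $$\tau_1(L)/\tau_\lambda(L)\ge c\min\{N,L\}^\kappa\qquad\text{for all }L\ge1 .$$
> If $\gamma<1$, the same lower bound holds for the ratio of the numbers of sequences that the two means need when each method uses its best constant learning rate.

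The next two sections prove these in turn.

## 3 Proof of the Upper Bound

We use von Neumann's (1951) inequality: if $\|T-z_0I\|\le r$ and $g$ is analytic near the disc $|z-z_0|\le r$, then $\|g(T)\|$ is at most the maximum of $|g|$ on that disc.

Write $A=A_\lambda$, $T=D^{1/2}QD^{-1/2}$ and $Y=XD^{1/2}$, so that $A=Yf(T)Y^T$ and $A_1=YY^T$. The function $f$ maps the disc $|z|\le\gamma$ onto the disc with diameter $[a,b]$, where

$$a=\frac{1-\gamma}{1-\lambda\gamma}\ge0,\qquad b=\frac{1+\gamma}{1+\lambda\gamma}\le2,\qquad\frac{b-a}{b+a}=\sin\theta .$$

Hence $\|f(T)-\frac{a+b}2I\|\le\frac{b-a}2$. The rays of argument $\pm\theta$ bound this disc, so for every complex vector $y$,

$$|\arg y^*Ay|\le\theta,\qquad a\,y^*A_1y\le\operatorname{Re}y^*Ay\le2\,y^*A_1y,\tag{4}$$

with the convention $\arg0=0$. It follows that $\operatorname{Re}(z\,y^*Ay)\ge0$ whenever $|\arg z|\le\pi/2-\theta$, and therefore

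$$\|e^{-zA}\|\le1\qquad\text{for }|\arg z|\le(1-\kappa)\pi/2 .\tag{5}$$

In particular, $\|e^{-tA}\|$ is non-increasing in $t\ge0$.

We also have $\|f(T)-I\|\le1$, which says that $\|f(T)\phi\|^2\le2\operatorname{Re}\phi^*f(T)\phi$ for all φ. Taking $\phi=Y^Ty$ gives

$$(Ay)^*A_1^{-1}(Ay)\le2\operatorname{Re}y^*Ay .\tag{6}$$

If $Ay$ is chosen to be a unit eigenvector of $A_1$ with eigenvalue $\rho_1$, this yields

$$\|A^{-1}\|\ge\frac1{2\rho_1}.\tag{7}$$

**Dependence on accuracy.** Let $\tau=\tau_\lambda(L)$. We claim that

$$\|e^{-sA}\|\le e^{-1}\qquad\text{at }s=\tau\,\Big(\frac{\pi}{2L}\Big)^{1-\kappa}.\tag{8}$$

This is immediate if $\kappa=1$. Otherwise consider

$$G(\zeta)=\exp\big(-\tau(\sin\zeta)^{1-\kappa}A\big),\qquad0\le\operatorname{Re}\zeta\le\pi/2 .$$

On this strip $\operatorname{Re}\sin\zeta\ge0$, with strict inequality in the interior. So $G$ is continuous on the strip and analytic inside it, and $\|G\|\le1$ by (5). On the right edge, $\sin\zeta=\cosh(\operatorname{Im}\zeta)\ge1$, so $\|G\|\le e^{-L}$ there.

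Hadamard's three lines theorem, applied to $u^*G(\zeta)u'$ for unit vectors $u$ and $u'$, gives $\|G(\zeta)\|\le e^{-2L\zeta/\pi}$ for real ζ in the strip. Setting $\zeta=\pi/(2L)$ and using $\sin\zeta\le\zeta$ proves (8).

We now compare the relaxation time with the inverse, as is done for non-reversible Markov processes (*eg* Eberle & Lörler, 2024). Since $A^{-1}=\int_0^\infty e^{-tA}dt$, equations (7) and (8) give

$$\frac1{2\rho_1}\le\frac{s}{1-e^{-1}}\le\frac{\pi}{2(1-e^{-1})}\,\tau L^{\kappa-1}.$$

As $\pi/(1-e^{-1})<5$, this is the first assertion of Theorem U.

**Dependence on dimension.** The matrix $E=e^{-4A/\rho_\lambda}$ has norm at most 1 and spectral radius $r=e^{-4}$. Following Henrici (1962), write it in a Schur basis as $\Delta+U$, with Δ diagonal and $U$ strictly upper triangular. Then $\|\Delta\|=r$ and $\|U\|\le1+r$.

Expand $(\Delta+U)^{2N}$ into $4^N$ products. Those containing $N$ or more factors $U$ vanish, and each of the others has norm at most $(r(1+r))^N$. Hence

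$$\|E^{2N}\|\le(4r(1+r))^N\le e^{-2N},$$

so $\tau_\lambda(2N)\le8N/\rho_\lambda$. Comparing this with the first assertion at $L=2N$ gives $\rho_\lambda\le20(2N)^\kappa\rho_1\le40N^\kappa\rho_1$.

Finally, $\tau_1(L)/\tau_\lambda(L)$ is at most $5L^\kappa$ and also at most $\rho_\lambda/\rho_1$. This proves Theorem U. ∎

**Discrete updates.** Equation (6) implies $\|Ay\|^2\le2\|A_1\|\operatorname{Re}y^*Ay$. Equivalently, $A$ is within $\|A_1\|$ of $\|A_1\|I$ in norm. On the disc with this centre and radius we have $|z|^2\le2\|A_1\|\operatorname{Re}z$. If $\alpha\le1/(4\|A_1\|)$, we also have $0\le\alpha\operatorname{Re}z\le\frac12$ there, and so

$$|e^{-2\alpha z}|\le|1-\alpha z|\le|e^{-\alpha z/2}| .$$

Applying von Neumann's inequality to the two quotients shows that, if every $\alpha_k\le1/(4\|A_1\|)$,

$$\|e^{-2t_nA}\|\le\Big\|\prod_{k\le n}(I-\alpha_kA)\Big\|\le\|e^{-t_nA/2}\| .\tag{9}$$

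The middle matrix maps $y_0$ to $\mathcal E[y_n]$, and $\mathcal E\|y_n\|\ge\|\mathcal E[y_n]\|$. So Theorem U also limits the sampled algorithm on every individual problem. No such schedule can reduce the expected error by $e^L$, from all initial errors of a given size, while $t_n<L^{1-\kappa}/(10\rho_1)$.

## 4 Construction of the Example

We choose features on a cycle so that one block of $A_\lambda$ is a discrete derivative of order κ. This block is triangular with diagonal entries at least 1, but its inverse has norm of order $N^\kappa$. The rate of TD(λ) is set by the diagonal, while the large inverse forces Monte Carlo to be slow. In this section $i=\sqrt{-1}$.

**The chain.** The states are $s\in\mathbb Z/N\mathbb Z$, and the first state is uniform. From $s$ the chain moves to $s+1$ with probability $g<1$. Otherwise it terminates, with a return of $+1$ or $-1$ decided by a fair coin. Then $D=I/(N(1-g))$, and (3) holds if $g\le\gamma$.

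For each multiple ξ of $2\pi/N$, the vector $(e^{i\xi s})_s$ is an eigenvector of $f(Q)$ with eigenvalue $F(\xi)=f(ge^{i\xi})$. We have $\operatorname{Re}F>0$ and $F(-\xi)=\overline{F(\xi)}$. At least $N/2-1$ of these frequencies lie in $(0,\pi)$. We can choose $g$, and list those frequencies as $\xi_1,\xi_2,\dots$, so that

$$|\arg F(\xi_j)|\ge\theta-C_1j/N,\qquad\operatorname{Re}\frac1{F(\xi_j)}\le C_2 .\tag{10}$$

If $\gamma<1$, take $g=\gamma$. Then $F$ traces the boundary of the disc with diameter $[a,b]$, where $a>0$. So $|\arg F|$ is Lipschitz, and equals θ at some point of $[0,\pi]$. List the frequencies by their distance from that point. The $j$th is within $2\pi j/N$ of it, which gives (10) with $C_2=1/a$.

If $\gamma=1$, then $\theta=\pi/2$, and we take $\xi_j=2\pi j/N$. At $g=1$ and for $0<\xi<\pi$,

$$\frac1{F(\xi)}=\frac{1+\lambda}2+i\,\frac{1-\lambda}2\cot\frac\xi2,\qquad|\arg F(\xi)|\ge\frac\pi2-\frac{1+\lambda}{1-\lambda}\cdot\frac\xi2 .$$

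So (10) holds strictly with $C_1=1+\pi\frac{1+\lambda}{1-\lambda}$ and $C_2=2$. There are finitely many frequencies, so it still holds for some $g<1$.

Put $m=\lfloor N\min\{1/5,\theta/(4C_1)\}\rfloor$. For large $N$ we have $m\ge cN$, the list contains at least $2m$ frequencies, and

$$|\arg F(\xi_j)|\ge\theta\Big(1-\frac j{4m}\Big),\qquad1\le j\le m .\tag{11}$$

**The fractional derivative.** Write $(1-z)^\kappa=1-\sum_{k\ge1}r_kz^k$. The $r_k$ are non-negative and sum to 1. Their tail is a coefficient of $(1-z)^{\kappa-1}$:

$$\sum_{k\ge m}r_k=\prod_{k=1}^{m-1}\Big(1-\frac\kappa k\Big)\le m^{-\kappa}.$$

Let $S$ be the $m\times m$ matrix with ones just above the diagonal and zeros elsewhere. Define

$$\sigma=\frac{2m^{-\kappa}}{\sin\theta},\qquad h(z)=\sigma+1-\sum_{k=1}^{m-1}r_kz^k,\qquad B=h(S)=\sigma I+(I-S)^\kappa .$$

For $0<\omega<\pi$, the number $h(e^{i\omega})$ is a sum of two terms. The first is $(1-e^{i\omega})^\kappa$, whose argument has modulus $\theta(1-\omega/\pi)$. The second lies within $\frac12\sigma\sin\theta$ of σ, so its argument has modulus at most $\arcsin(\frac12\sin\theta)\le\theta/2$. Both terms, and hence their sum, lie in the convex sector $|\arg z|\le\theta(1-\omega/(2\pi))$.

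Set $\omega_j=(2j-1)\pi/(2m)$. Since $\omega_j/(2\pi)\ge j/(4m)$, equation (11) gives

$$|\arg h(e^{i\omega_j})|\le|\arg F(\xi_j)|,\qquad1\le j\le m .\tag{12}$$

**The features.** By (12), after changing the sign of $\xi_j$ if necessary, $\arg h(e^{i\omega_j})$ lies between 0 and $\arg F(\xi_j)$. Change the sign of $\xi_{m+j}$ if necessary so that $\arg F(\xi_{m+j})$ is zero or has the opposite sign to $\arg F(\xi_j)$. Both values of $F$ lie in the open right half plane, so there are $\beta_j,\beta_{m+j}\ge0$ with

$$h(e^{i\omega_j})=\beta_jF(\xi_j)+\beta_{m+j}F(\xi_{m+j}).$$

Put $\omega_{m+j}=\omega_j$, and define the real $N\times m$ matrix

$$[\Phi]_{sp}=\sqrt{\frac2{mN}}\sum_{j=1}^{2m}\sqrt{\beta_j}\,\cos(\xi_js-\omega_jp).$$

The numbers $|\xi_j|$ are distinct and lie in $(0,\pi)$. Terms with different $j$ are therefore orthogonal, and remain so after $f(Q)$ is applied. Hence

$$[\Phi^Tf(Q)\Phi]_{pq}=\frac1m\sum_{j=1}^{2m}\beta_j\operatorname{Re}\big(F(\xi_j)e^{i\omega_j(p-q)}\big)=\frac1m\sum_{j=1}^m\operatorname{Re}\big(h(e^{i\omega_j})e^{i\omega_j(p-q)}\big).$$

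Now $\sum_{j=1}^m\cos(l\omega_j)=0$ for integers $0<|l|<2m$, and $h$ has degree less than $m$. The last expression is thus the coefficient of $z^{q-p}$ in $h$. In other words, $\Phi^Tf(Q)\Phi=B$.

The real subspace $\{\psi:\psi^Tf(Q)\Phi=0\}$ has dimension $N-m$ and meets the range of Φ only at zero, because $B$ is invertible. The symmetric part of $f(Q)$ is positive definite. Choose a basis of the subspace that is orthonormal for this form, and make it the columns of a matrix Ψ.

Define the features by $Y^T=D^{1/2}X^T=[\Phi\ \ \Psi]$. They are linearly independent, and

$$A=A_\lambda=\begin{pmatrix}B&*\\0&I+K\end{pmatrix}\tag{13}$$

with $K$ antisymmetric. The only eigenvalue of $B$ is $1+\sigma$, and the eigenvalues of $I+K$ have real part 1. So $\rho_\lambda=1$.

**Monte Carlo is slow.** Let $u=(I-S)^{-\kappa}\mathbf 1$, where $\mathbf 1$ is the vector of ones. Its $p$th entry from the bottom is $\prod_{k=1}^{p-1}(1+\kappa/k)$, which lies between $p^\kappa$ and $ep^\kappa$. The entries of $Bu=\mathbf 1+\sigma u$ therefore lie between 1 and $C_3=1+2e/\sin\theta$.

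For $y=(u,0)$ we have $Ay=(Bu,0)$, and so

$$y^TAy\ge\sum_{p=1}^mp^\kappa\ge\tfrac12m^{1+\kappa},\qquad\|Ay\|^2\le C_3^2m .$$

The vector $\phi=Y^Ty=\Phi u$ contains only the frequencies $\pm\xi_j$. At these, (10) gives $\operatorname{Re}F\le C_2|F|^2$. Therefore

$$y^TAy=\phi^Tf(Q)\phi\le C_2\|f(Q)\phi\|^2=C_2\|Y^{-1}Ay\|^2\le C_2\|Ay\|^2/\rho_1 .$$

Combining these estimates,

$$\rho_1\le2C_2C_3^2\,m^{-\kappa}\le CN^{-\kappa}.\tag{14}$$

**TD(λ) is fast.** For $t\ge0$, the power series of $\exp(-t(1-z)^\kappa)=e^{-t}\exp(t\sum_k r_kz^k)$ has non-negative coefficients. The sum of the first $m$ of them bounds $\|e^{-tB}\|$. Evaluating the series at $z=1-\delta$, with $0<\delta\le\frac12$, gives

$$\|e^{-tB}\|\le(1-\delta)^{-m}e^{-t\delta^\kappa}\le e^{2m\delta-t\delta^\kappa}.$$

Let Π project onto the first $m$ coordinates. By (13), $\|e^{-tA}\Pi\|=\|e^{-tB}\|$ and $\|(I-\Pi)e^{-tA}\|=e^{-t}$. Insert $\Pi+(I-\Pi)$ between the factors of $e^{-tA}e^{-tA}$ and use (5). This gives

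$$\|e^{-2tA}\|\le2e^{2m\delta-t\delta^\kappa},\qquad0<\delta\le\tfrac12 .\tag{15}$$

Take $\delta=\min\{m,L\}/(2m)$ and $t=3L\delta^{-\kappa}$. The right hand side is then at most $2e^{-2L}\le e^{-L}$, so

$$\tau_\lambda(L)\le\frac{12Lm^\kappa}{\min\{m,L\}^{\kappa}}.$$

By (14), $\tau_1(L)\ge cLm^\kappa$. This proves the bound on $\tau_1/\tau_\lambda$.

**Separately tuned learning rates.** Suppose that $\gamma<1$. The symmetric part of (13) is positive semidefinite, so its norm is at most the sum of the norms of its diagonal blocks. That norm thus lies between 1 and $\|B\|+1\le3+\sigma$. By (4),

$$\tfrac12\le\|A_1\|\le(3+\sigma)/a\le C .$$

With a constant learning rate α, the Monte Carlo mean converges from every start only if $\alpha<2/\|A_1\|\le4$. Its slowest component is then multiplied at each step by at least $1-4\rho_1$, which is at least $e^{-8\rho_1}$ for large $N$. So it needs at least $\tau_1(L)/8$ sequences.

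By (9), TD(λ) with $\alpha=1/(4\|A_1\|)$ needs at most $\lceil8\|A_1\|\tau_\lambda(L)\rceil\le C\tau_\lambda(L)$ sequences. This completes the proof of Theorem E. ∎

## 5 Rate of Convergence of the Sampled Algorithm

Now let $\alpha_n=\eta/n$. Dayan and Sejnowski's condition 2a for errors of order $1/\sqrt n$ reads $\eta\rho_\lambda>\frac12$. Under this condition, Theorem 2.6 of Chen *et al* (2020), applied to the independent square integrable coefficients in (1), gives

$$n\,\mathcal E[y_ny_n^T]\ \to\ \Sigma=\eta^2\int_0^\infty e^{t}\,e^{-t\eta A_\lambda}Me^{-t\eta A_\lambda^T}\,dt,\qquad M=\mathcal E[\nu_n\nu_n^T].\tag{16}$$

The extent to which the dynamics amplify the noise is measured by

$$\Omega=\int_0^\infty e^t\|e^{-t\eta A_\lambda}\|^2dt .$$

Indeed, $\operatorname{tr}\Sigma/(\eta^2\Omega)$ lies between the least eigenvalue of $M$ and $\operatorname{tr}M$. If $A_\lambda$ were a normal matrix, Ω would equal $1/(2\eta\rho_\lambda-1)$.

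Put $R=1/(\eta\rho_1)$. Monte Carlo meets condition 2a only when $R<2$. By Theorems U and E, TD(λ) can meet it with $R$ of order $N^\kappa$, and no larger. The next theorem gives the cost of doing so.

> **Theorem V**
>
> **a)** For every chain satisfying (3) and all linearly independent features, if $\eta\rho_\lambda>\frac12$ and $R\ge20$, then $\Omega\ge\exp\big((R/20)^{1/\kappa}\big)$.
>
> **b)** In the example of Section 4, $\Omega\le4\exp(CR^{1/\kappa})$ for every $\eta\ge4$. So the exponent $1/\kappa$ is sharp.
>
> **c)** In that example with $\eta=1$ and $N$ large, TD(λ) has $\mathcal E\|y_n\|^2=O(1/n)$. Monte Carlo has $\liminf_n n^{\rho_1}\mathcal E\|y_n\|>0$, where $\rho_1\le CN^{-\kappa}$, from every start outside one hyperplane. If also $\gamma<1$, then TD(λ) has $\operatorname{tr}M\le CN$ but $\operatorname{tr}\Sigma\ge e^{cN}$.

For (a), take $L=(R/20)^{1/\kappa}\ge1$. Theorem U gives $\tau_\lambda(L)/\eta\ge RL^{1-\kappa}/5=4L$. Hence

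$$\Omega\ge e^{-2L}\int_0^{4L}e^t\,dt\ge e^L .$$

For (b), use (15) with $\delta=(2/\eta)^{1/\kappa}\le\frac12$. It gives $\|e^{-t\eta A_\lambda}\|^2\le4e^{4m\delta-2t}$, so $\Omega\le4e^{4m\delta}$. By (14), $m\delta=(2R\rho_1m^\kappa)^{1/\kappa}\le CR^{1/\kappa}$.

For (c), the first claim follows from (16), since $\rho_\lambda=1$. Under Monte Carlo, the component of $\mathcal E[y_n]$ along a slowest eigenvector is its initial value times $\prod_{k\le n}(1-\rho_1/k)$. This product is asymptotic to a positive multiple of $n^{-\rho_1}$, which proves the second claim.

It remains to estimate $M$ when $\gamma<1$. In the example $w^*=0$, so $\nu_n=\pm\sum_{k\le\ell}\lambda^{\ell-k}x_{i_k}$. Given the length $\ell$, each $i_k$ is uniform, so $x_{i_k}$ has second moment matrix $XX^T/N=(1-\gamma)A_1$. The triangle inequality in mean square gives

$$\operatorname{tr}M\le\frac{\operatorname{tr}A_1}{(1-\lambda)^2}\le CN .$$

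Keeping only the event $\ell=1$ shows that $M-(1-\gamma)^2A_1$ is positive semidefinite. Hence $\operatorname{tr}\Sigma\ge(1-\gamma)^2\rho_1\Omega$. Here $\rho_1\ge1/(40N)$ by Theorem U, and $R\ge cN^\kappa$ by (14). Part (a) now gives $\operatorname{tr}\Sigma\ge e^{cN}$ for large $N$. ∎

The features in the example were designed for one value of λ. Some such tuning is unavoidable, because on any fixed problem a large speed-up is confined to a small set of values.

> **Theorem R** For any absorbing chain with all states accessible, any linearly independent features and any $J>0$, the set of $\lambda\in[0,1]$ with $\rho_\lambda\ge J\rho_1$ has Lebesgue measure at most $4/J$.

By (2), the matrix

$$A_\lambda^{-1}=X^{-T}\big[I+(1-\lambda)Q(I-Q)^{-1}\big]D^{-1}X^{-1}\tag{17}$$

is affine in λ. So $P_k(\lambda)=\operatorname{tr}A_\lambda^{-k}$ is a real polynomial of degree at most $k$. On the set in question $|P_k|\le N(J\rho_1)^{-k}$, whereas $P_k(1)\ge\rho_1^{-k}$.

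Remez's inequality (see Borwein & Erdélyi, 1995) implies that a real polynomial of degree at most $k$, bounded by 1 on a subset of $[0,1]$ of measure $\delta>0$, is bounded by $(4/\delta)^k$ on $[0,1]$. If our set has measure $\delta>0$, it follows that $1\le N(4/(\delta J))^k$ for every $k$. Letting $k\to\infty$ gives $\delta\le4/J$. ∎

## 6 Discussion

For look-up tables, the view that lowering λ slows the mean is correct. When $X=I$, the off-diagonal entries of $A_\lambda$ are non-positive, so Perron–Frobenius theory makes $\rho_\lambda$ an eigenvalue. Then $1/\rho_\lambda$ is the spectral radius of (17). That matrix is non-negative, and its entries do not increase with λ. Hence $\rho_\lambda$ is non-decreasing in λ.

With general linearly independent features the order can be reversed, for every $\lambda<1$ and every positive discount. The largest reversal has order $N^\kappa$ in the asymptotic rate, and order $\min\{N,\log(1/\epsilon)\}^\kappa$ in the time for the mean to reach relative accuracy $\epsilon\le1/e$. The exact leading constants remain open, as does their behaviour when λ and γ approach 1 together.

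These results do not show that TD(λ) needs fewer noisy samples than a well tuned Monte Carlo method. By Theorem V, using the larger eigenvalues to justify a much smaller learning rate amplifies the noise at least exponentially in $R^{1/\kappa}$. The eigenvalue condition ensures the $1/\sqrt n$ rate, but it cannot be strengthened to give a constant polynomial in the number of states. This is so even when the discount is fixed, the condition holds with a fixed margin, and both the noise and the condition number of the features are polynomially bounded.
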